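# How Active Must a Fourier Auditor Be? A Quadratic Law for Adaptive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Active Fourier Auditor of Ajarra, Ghosh and Basu writes properties of a black-box classifier as weighted sums of squared Fourier coefficients and selects its queries adaptively. We determine, up to one logarithm, how many queries adaptivity can save on such properties. If a bounded property of degree two can be estimated to error $\epsilon$ with $q$ adaptive queries, then it can be estimated to error $4\epsilon$ from a single batch of $O(q^2\log(2q)/\epsilon^2)$ queries, whatever the number of features. The exponent is optimal: we construct weights for which $O(q)$ queries in two rounds suffice, while a batch needs $\Omega(q^2)$. The saving becomes exponential in degree three. It also becomes exponential in degree two if the factor $4$ is replaced by any constant below $\pi/2$.

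## 1 Introduction

An external audit of a Machine Learning (ML) model usually sees nothing but the model's answers to queries. The auditor can ask these queries *actively*, choosing each in the light of earlier answers, or submit them as one *batch*. A batch can be sealed in advance and run in parallel, so it matters how many queries are lost by giving up interaction.

Ajarra et al. (2024) provide a setting in which to ask this. They describe robustness and individual fairness by a *characteristic function* $c$, through the expression
$$\mu_c(h)=\sum_{S\subseteq[n]}c(S)\,\hat h(S)^2. \tag{1.1}$$
Their Active Fourier Auditor (AFA) searches adaptively for the large terms and assumes no model class. They compare it experimentally with one batch method, i.i.d. sampling. We compare the best active auditor with the best batch auditor, for every $c$.

**Example 1.** A regulator wants to know how much of a credit model is explained by interactions among at most ten features. This is (1.1) with $c(S)=\mathbf 1\{|S|\le 10\}$. The regulator has an interactive procedure with $q$ queries, but the provider will process only one file of applicants. Listing every query that the procedure might ask can take $2^q-1$ rows. We show that $O(q^2\log q)$ rows give comparable constant accuracy, however the procedure works.

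**Related Work: Adaptivity in Auditing and Testing.** Yan and Zhang (2022) design active fairness auditors for a known model class, and Ajarra and Basu (2026) treat multi-group fairness. Godinot et al. (2024) show that active audits of statistical parity do no better than random sampling against sufficiently expressive classes. Statistical parity is, up to an absolute value, linear in the model's labels, whereas (1.1) is quadratic.

In property testing, adaptivity can be removed at quadratic cost for dense graphs (Goldreich and Trevisan, 2003), and this is nearly tight (Goldreich and Wigderson, 2021). Amidi (2026) extends the conversion to other symmetry groups. These arguments relabel the input at random, so they need a highly symmetric property.

Bounded quadratic polynomials also describe one-query quantum algorithms (Aaronson et al., 2016). For the Forrelation problem on $N$ bits (Aaronson and Ambainis, 2015), the classical cost is $\Theta(\sqrt N)$ in a batch and $\Theta(\sqrt{N/\log N})$ actively (Bansal and Sinha, 2021; Bogdanov et al., 2023; Amidi, 2026). Amidi shows that these are the largest possible costs.

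Two things remain unsettled. (1) **Conversion:** bounds in terms of $N$ say nothing about a property whose active cost $q$ is much smaller than $\sqrt N$. (2) **Separation:** the saving for Forrelation is only a factor $\sqrt{\log q}$. We therefore ask: *how much larger than its active cost can the batch cost of a Fourier property be?*

**Contributions.**

- *Algorithm.* We introduce the Rehearsal Auditor. It runs a given active auditor on synthetic Gaussian models, and sends the resulting queries to the real model in one batch (Section 3).
- *Upper bound.* For every property of degree two, $O(q^2\log(2q)/\epsilon^2)$ batch queries replace $q$ active ones (Theorem 1). No symmetry is assumed.
- *Lower bound.* An explicit characteristic function requires $\Omega(q^2)$ batch queries (Theorem 2).
- *Limits of the law.* No polynomial conversion exists in degree three (Theorem 3), or without a constant-factor loss in accuracy (Theorem 4).

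## 2 Background

**Notations.** A model is a vector $h\in\{-1,1\}^{\mathcal X}$, where $\mathcal X$ is finite. We write $\circ$ for the entrywise product. The functions $\sin,\cos,\sinh,\cosh$ act on matrices *entrywise*. We write $A\preceq B$ if $B-A$ is positive semidefinite.

**Definition 1 (Property).** A property is a map $\mu:\{-1,1\}^{\mathcal X}\to[-1,1]$ known to the auditor. Its *degree* is its degree as a multilinear polynomial in the labels $h(x)$.

Fix any known input distribution and any orthonormal basis for it, such as the Gram–Schmidt basis used by AFA. Each $\hat h(S)$ is linear in $h$. By Parseval's identity, (1.1) is therefore a property of degree at most two whenever $|c|\le1$. Our examples use the uniform distribution on $\mathbb F_2^n$, where $\hat h(S)=\mathbb E_a[h(a)(-1)^{S\cdot a}]$.

**Definition 2 (Active and batch auditors).** An auditor is a randomized algorithm that queries labels of $h$ and outputs $\hat\mu\in[-1,1]$. It has *error* $\epsilon$ if $\mathbb E|\hat\mu-\mu(h)|\le\epsilon$ for every $h$. It is a *batch* auditor if it chooses all its queries before seeing any answer. The least worst-case numbers of queries that achieve error $\epsilon$ are $Q_{\rm act}(\mu,\epsilon)$ and $Q_{\rm bat}(\mu,\epsilon)$.

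**Remark.** An $(\epsilon,\delta)$-PAC auditor has error at most $\epsilon+2\delta$. Conversely, averaging $O(\eta^{-2}\log(2/\delta))$ runs of an auditor with error $\epsilon$ gives an $(\epsilon+\eta,\delta)$-PAC auditor. Both conversions preserve batches.

**Properties for Which Sampling Suffices.** The absolute values of the coefficients of a degree-one property sum to at most $1$. Sampling points in proportion to them gives a batch auditor with $O(\epsilon^{-2})$ queries.

The same rate holds for robustness under the uniform distribution, $c(S)=\rho^{|S|}$, which is an average of products $h(x)h(y)$. For fixed $\rho\in(0,1)$ and large $n$, active auditors also need $\Omega(\epsilon^{-2})$ queries. Indeed, i.i.d. labels of mean $\beta$ give $\mu_c=\beta^2+o(1)$ with high probability, so the auditor must estimate the bias of a coin. The $\tilde O(1/\epsilon)$ rate stated by Ajarra et al. thus cannot hold uniformly in $n$. We use their framework, but none of their theorems.

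**Gaussian Signs.** If $g,g'$ are jointly Gaussian with zero means, unit variances and correlation $t$, then Sheppard's formula states that
$$\mathbb E[\operatorname{sgn}(g)\operatorname{sgn}(g')]=\tfrac2\pi\arcsin t. \tag{2.1}$$

## 3 Rehearsal Auditor

Throughout this section, $\mu$ has degree at most two and has an active auditor with $q\ge1$ queries and error $\epsilon$. Write $\mu=\mu_0+\mu_1+\mu_2$ as a sum of homogeneous parts, with $\mu_2(h)=h^\top Mh$ and $M$ symmetric with zero diagonal. As the odd part of $\mu$, the function $\mu_1$ is bounded by $1$ and can be estimated by sampling. It remains to estimate $\mu_2$.

The mean of $\mu_2$ on a random model is linear in the model's second-moment matrix, and its derivative in the direction $hh^\top$ is $\mu_2(h)$. We estimate the corresponding derivative of the *auditor's mean output*. Derivatives of this kind underlie the Forrelation lower bounds of Raz and Tal (2019) and Bansal and Sinha (2021). Here they produce an algorithm. The proofs are in Appendix A.

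### 3.1 Reduction to a Bilinear Form

The first step is a standard decoupling.

**Lemma 1.** *There is an algorithm $\mathcal B$ that reads exactly $q$ distinct coordinates of a pair of models $(u,v)$ and has output in $[-1,1]$, whose mean $F(u,v)$ satisfies*
$$|F(u,v)-\tfrac12u^\top Mv|\le\epsilon,\qquad F(-u,v)=-F(u,v).$$

### 3.2 Differentiating an Auditor with One Batch

For a positive definite matrix $K$, a *rehearsal* is a run of $\mathcal B$ on $\operatorname{sgn}(g)$ with $g\sim\mathcal N(0,K)$. It makes no query to the real model. Let $G$ be its output and let $\Phi(K)=\mathbb E\,G$.

Let $X=(x_1,\dots,x_q)$ be the coordinates read, in order, and let $K_X=LL^\top$ be the Cholesky factorization of the corresponding submatrix. Let $\mathcal F_j$ be generated by the coins of $\mathcal B$ and by $g_{x_1},\dots,g_{x_j}$. Define
$$\xi=L^{-1}g_X,\qquad a_j=\mathbb E[G\xi_j\mid\mathcal F_{j-1}],\qquad b_j=\tfrac12\mathbb E[G(\xi_j^2-1)\mid\mathcal F_{j-1}].$$
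For a sign vector $z$, put $\zeta=L^{-1}z_X$ and
$$Y(z)=\langle a,\zeta\rangle\langle\xi,\zeta\rangle+\sum_{j=1}^q b_j\zeta_j^2. \tag{3.1}$$
This statistic reads $z$ only on $X$, and $X$ does not depend on $z$.

**Lemma 2.** *The function $\Phi$ is smooth, and $\mathbb E\,Y(z)$ equals the directional derivative $D\Phi(K)[zz^\top]$. Suppose further that $z$ is random and independent of the rehearsal, with $K\succeq\alpha I$ and $K\succeq\alpha\,\mathbb E[zz^\top]$ for some $\alpha>0$. Then*
$$\mathbb E\,Y(z)^2\le13\,\alpha^{-2}q\log(2q).$$

### 3.3 Choosing the Synthetic Model

By the minimax theorem, we may assume that $h$ is drawn from a known prior $P$. Put $\kappa=4/5$ and $\alpha=(1-\sinh\kappa)/2>1/20$. For a weight function $w:\operatorname{supp}P\to[-1,1]$, define
$$\Sigma=\mathbb E_P[hh^\top],\qquad W_w=\mathbb E_P[w(h)hh^\top],\qquad C=\frac{\Sigma\circ\cosh(\kappa\Sigma)}{\cosh\kappa},$$
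$$K_w=\begin{pmatrix}\Lambda&\sin(\kappa W_w)\\ \sin(\kappa W_w)&\Lambda\end{pmatrix},\qquad \Lambda=\sinh(\kappa\Sigma)+\alpha(I+C).$$
The sine cancels the arcsine in (2.1), as in the rounding of Krivine (1979).

Uniformly close functions can have very different derivatives at a given point. However, their derivatives must be close *somewhere*, which is the idea of the variational principle of Ekeland (1974).

**Lemma 3.** *Every $K_w$ has unit diagonal and satisfies $K_w\succeq\alpha\operatorname{diag}(I+C,I+C)$. For some $w$, the function*
$$\tilde\mu(h)=\pi\,D\Phi(K_w)\left[\begin{pmatrix}0&H_h\\H_h&0\end{pmatrix}\right],\qquad H_h=hh^\top\circ\cos(\kappa W_w),$$
*satisfies $\mathbb E_P|\tilde\mu(h)-\mu_2(h)|\le3.93\,\epsilon$.*

### 3.4 Algorithm: Rehearsal Auditor

> **Algorithm 1.** *Input:* the algorithm $\mathcal B$, a prior $P$, and a number of rehearsals $m$.
>
> 1. Choose $w$ as in Lemma 3.
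> 2. Independently $m$ times, do the following.
>    - Run a rehearsal with covariance $K_w$.
>    - Draw $j\ge0$ with probability $\kappa^{2j}/((2j)!\cosh\kappa)$. Draw independent $h_1,\dots,h_{2j}\sim P$ and a uniform sign $s$.
>    - Set $\gamma=h_1\circ\cdots\circ h_{2j}$ and $\theta=(-1)^j\prod_iw(h_i)$. Empty products are all ones.
> 3. In one batch, query $h$ at all points read in the rehearsals, and at $O(\epsilon^{-2})$ points that give an estimate $\hat\mu_1$ of error $0.02\epsilon$.
> 4. For each rehearsal, compute $Z=\pi\cosh(\kappa)\,s\theta\,Y(z)$ with $z=(h\circ\gamma,\ s\,h\circ\gamma)$.
> 5. Return $\mu_0+\hat\mu_1+\bar Z$, clipped to $[-1,1]$, where $\bar Z$ is the average of the $m$ values.

**Algorithmic Insights.** The usual likelihood-ratio estimator of the derivative is $\frac12G(\langle\xi,\zeta\rangle^2-\|\zeta\|^2)$. Its second moment can be of order $q^2$, which would lead to $q^3$ queries. Statistic (3.1) replaces one copy of $\xi$, whose squared norm is about $q$, by the vector $a$, whose mean squared norm is at most $1$. This yields the optimal exponent.

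## 4 Theoretical Analysis

**Upper Bound on the Cost of a Batch.**

**Theorem 1 (Quadratic conversion).** *Let $\mu$ be a property of degree at most two, let $\epsilon\in(0,1)$, and let $q=\max\{1,Q_{\rm act}(\mu,\epsilon)\}$. Then, with an absolute implied constant,*
$$Q_{\rm bat}(\mu,4\epsilon)=O\!\left(\frac{q^2\log(2q)}{\epsilon^2}\right).$$

**A Matching Characteristic Function.**

**Theorem 2 (Quadratic separation).** *For every integer $d\ge2$ there are $n$ and a characteristic function $c$ on the subsets of $[n]$, with $|c|\le1$, such that*
$$Q_{\rm act}(\mu_c,\epsilon)\le\frac{26\,d}{\epsilon^2}\quad\text{for all }\epsilon\in[2/d,1],\qquad Q_{\rm bat}\Big(\mu_c,\frac1{20}\Big)>\frac{d^2}{10^4}.$$
*The active auditor uses two rounds.*

*Proof Sketch.* We build a bilinear form on a bipartite graph in which each right vertex has $d^3$ neighbours, with weights $\pm d^{-3/2}$. The active auditor reads $d$ left vertices. It then picks right vertices whose $d$ corresponding weights agree in sign with the answers. Each carries a signal of order $d\cdot d^{-3/2}$, so $d$ of them suffice. A batch cannot align the signs, and it gains information of order $d^{-3}$ per edge that it covers. The graph is designed so that $m\le d^2$ queries cover only $O(dm)$ edges. The full proof is in Appendix B.

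Since $\epsilon$ may be any small constant, allowing a larger constant than $4$ in Theorem 1 would not lower the exponent.

Under the uniform distribution, $\mu_c(h)$ is the mean of $c(S)$ under quantum Fourier sampling, which takes one query. Conversely, the acceptance probability of any one-query quantum algorithm has degree at most two. Theorems 1 and 2 therefore also give the optimal exponent for removing adaptivity from a classical algorithm that estimates such a probability on all inputs.

**Where the Law Ends.** The next property has the form (1.1), except that its weights are themselves Fourier coefficients of the model. For it, first locating the large coefficients, as AFA does following Goldreich and Levin (1989), saves exponentially many queries.

**Theorem 3 (Degree three).** *On $\mathbb F_2^r\times\mathbb F_2^r$, the property*
$$\mu(h)=\sum_{R,S\in\mathbb F_2^r}(-1)^{R\cdot S}\,\hat h(0,S)\,\hat h(R,S)^2$$
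*satisfies $Q_{\rm act}(\mu,\epsilon)=O_\epsilon(r)$ for every $\epsilon\in(0,1)$, and $Q_{\rm bat}(\mu,1/5)=\Omega(2^{r/2})$.*

**Theorem 4 (A loss of accuracy is necessary).** *For every $r\ge1$ there is a characteristic function $c$ with values in $\{-1,0,1\}$ such that, for every $\eta\in(0,1)$,*
$$Q_{\rm act}(\mu_c,2/\pi+\eta)=O_\eta(r),\qquad Q_{\rm bat}(\mu_c,1-\eta)\ge\sqrt\eta\;2^{r/2}.$$

Thus Theorem 1 fails exponentially if $4$ is replaced by a constant below $\pi/2$. Both proofs, in Appendix C, hide an encoded address in the model. This is a familiar way to force adaptivity (see, e.g., Canonne and Gur, 2017). The additional requirement here is a bounded polynomial of low degree that can be estimated on *every* model.

## 5 Conclusion and Future Work

The most that active auditing can save depends on the degree of the property. At constant accuracy, and allowing a constant-factor loss in it, the gap is bounded in degree one, quadratic up to a logarithm in degree two, and exponential in degree three.

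We have not removed the logarithm between Theorems 1 and 2. The critical loss of accuracy is located only within $[\pi/2,4]$. Our bounds count queries, and we make no claim that Algorithm 1 is computationally efficient. Finally, the number of features in Theorem 2 is doubly exponential in $d\log d$. It is open whether a characteristic function on polynomially many features gives the same separation.

## Appendix A. Removing Adaptivity: Proofs of Section 3 and Theorem 1

### A.1 Proof of Lemma 1

Draw independent uniform signs $s,t$, and colour each point of $\mathcal X$ red or blue by a fair coin. Let $h$ equal $su$ on red points and $tv$ on blue points. The algorithm $\mathcal B$ runs the auditor on $h$ and multiplies its output by $st$. Each query reads one coordinate of $(u,v)$, and dummy queries bring the total to $q$.

The constant and linear parts of $\mu$ contribute nothing to $\mathbb E[st\,\mu(h)]$. For $x\ne y$,
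$$\mathbb E[st\,h(x)h(y)]=\tfrac14\big(u(x)v(y)+v(x)u(y)\big).$$
Hence $\mathbb E[st\,\mu(h)]=\frac12u^\top Mv$, and $F(u,v)$ is within $\epsilon$ of this value. Replacing $(u,s)$ by $(-u,-s)$ leaves $h$ unchanged and negates the output, so $F$ is odd in $u$. ∎

### A.2 Proof of Lemma 2

**Step 1: Innovations.** The coordinate $x_j$ is $\mathcal F_{j-1}$-measurable. So are the first $j$ rows of $L$ and, for fixed $z$, the number $\zeta_j$. The choice of $x_1,\dots,x_j$ depends only on the coins and on values already observed. Thus, given $\mathcal F_{j-1}$, the variable $g_{x_j}$ has its usual Gaussian conditional law, and $\xi_j$ is its standardization. In particular, $\xi_j$ is standard normal and independent of $\mathcal F_{j-1}$.

**Step 2: The mean.** Summing over the possible lists of queries and answers expresses $\Phi(K)$ as a finite linear combination of Gaussian orthant probabilities, with coefficients independent of $K$. Hence $\Phi$ is smooth, and we may differentiate the densities under the integrals.

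The derivative of the log-density of $\mathcal N(0,K_X)$ in the direction $z_Xz_X^\top$ is $\frac12(\langle\xi,\zeta\rangle^2-\|\zeta\|^2)$. With $S_j=\sum_{i\le j}\xi_i\zeta_i$, this gives
$$D\Phi(K)[zz^\top]=\mathbb E\Big[G\sum_j\big(S_{j-1}\zeta_j\xi_j+\tfrac12\zeta_j^2(\xi_j^2-1)\big)\Big]=\mathbb E\sum_j\big(a_j\zeta_jS_{j-1}+b_j\zeta_j^2\big).$$
The process $(S_j)$ is a martingale and $a_j\zeta_j$ is $\mathcal F_{j-1}$-measurable. We may therefore replace $S_{j-1}$ by $S_q$ in the last expectation, which then equals $\mathbb E\,Y(z)$.

**Step 3: Norm bounds.** By Step 1, the $2q$ variables $a_j\xi_j$ and $b_j(\xi_j^2-1)$ are pairwise orthogonal. Their sum $G'$ satisfies
$$\mathbb E[GG']=\mathbb E[G'^2]=\mathbb E(\|a\|^2+2\|b\|^2).$$
Since $|G|\le1$, Cauchy–Schwarz gives
$$\mathbb E(\|a\|^2+2\|b\|^2)\le1. \tag{A.1}$$
For every outcome of the rehearsal, the two assumptions on $K$ give
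$$\|\zeta\|^2=z_X^\top K_X^{-1}z_X\le q/\alpha,\qquad \mathbb E_z[\zeta\zeta^\top]\preceq I/\alpha. \tag{A.2}$$
The vectors $a,b$ do not depend on $z$. Thus (A.1) and (A.2) yield $\mathbb E\langle a,\zeta\rangle^2\le1/\alpha$ and
$$\mathbb E\Big(\sum_jb_j\zeta_j^2\Big)^2\le\mathbb E\Big[\|\zeta\|^2\sum_jb_j^2\zeta_j^2\Big]\le\frac q{2\alpha^2}.$$

**Step 4: The product term.** For fixed $z$ and real $\lambda$, Step 1 gives $\mathbb E\exp(\lambda S_q-\lambda^2\|\zeta\|^2/2)=1$. Together with (A.2), this implies $\mathbb P(S_q^2>t)\le2e^{-\alpha t/(2q)}$. Integrating from $T=4q\log(2q)/\alpha$ gives $\mathbb E(S_q^2-T)_+\le1/(\alpha q)$.

Also $|a_j|\le1$, so $\langle a,\zeta\rangle^2\le q^2/\alpha$ always. Consequently,
$$\mathbb E[\langle a,\zeta\rangle^2S_q^2]\le\frac T\alpha+\frac{q^2}\alpha\cdot\frac1{\alpha q}=\frac{q(4\log(2q)+1)}{\alpha^2}.$$
Combining the two terms, $\mathbb E\,Y(z)^2\le\alpha^{-2}q(8\log(2q)+3)\le13\alpha^{-2}q\log(2q)$. ∎

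### A.3 Proof of Lemma 3

**Step 1: Positivity.** For independent $h_1,\dots,h_l\sim P$ and $\gamma=h_1\circ\cdots\circ h_l$,
$$W_w^{\circ l}=\mathbb E\Big[\gamma\gamma^\top\prod_iw(h_i)\Big],\qquad\Sigma^{\circ l}=\mathbb E[\gamma\gamma^\top]. \tag{A.3}$$
Hence $\pm W_w^{\circ l}\preceq\Sigma^{\circ l}$. Summing the power series gives $\pm\sin(\kappa W_w)\preceq\sinh(\kappa\Sigma)$.

For symmetric $A,B$, the block matrix $\left(\begin{smallmatrix}A&B\\B&A\end{smallmatrix}\right)$ is positive semidefinite when $A\pm B\succeq0$. This proves the lower bound on $K_w$. Moreover, $C\succeq0$ by (A.3), and $C$ has unit diagonal. The diagonal entries of $K_w$ are therefore $\sinh\kappa+2\alpha=1$.

**Step 2: A uniformly small function.** Define
$$\Psi(w)=\frac\pi\kappa\Phi(K_w)-\mathbb E_P[w(h)\mu_2(h)].$$
Let $(u,v)=\operatorname{sgn}(g)$ with $g\sim\mathcal N(0,K_w)$. The entries of $\kappa W_w$ lie in $(-\pi/2,\pi/2)$, so (2.1) gives $\mathbb E[uv^\top]=\frac{2\kappa}\pi W_w$. Thus $\mathbb E[\frac12u^\top Mv]=\frac\kappa\pi\mathbb E_P[w\mu_2]$, and Lemma 1 gives
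$$|\Psi(w)|\le\pi\epsilon/\kappa<3.93\,\epsilon.$$
At $w=0$, the vectors $u,v$ are independent and symmetric. Since $F$ is odd in $u$, we have $\Psi(0)=0$.

**Step 3: A point with a small gradient.** Let $w$ maximize $\Psi(w)-3.93\epsilon\|w\|_\infty$ on the cube $\|w\|_\infty\le1$. This objective is zero at the origin and negative on the boundary, so $w$ is an interior point. For every direction $e$ and small $t>0$, maximality and the triangle inequality give
$$\Psi(w+te)-\Psi(w)\le3.93\,\epsilon\,t\|e\|_\infty.$$
Hence $\|\nabla\Psi(w)\|_1\le3.93\epsilon$. By the chain rule,
$$\frac{\partial\Psi}{\partial w(h)}=P(h)\big(\tilde\mu(h)-\mu_2(h)\big).$$
Summing the absolute values over $h$ proves the lemma. ∎

### A.4 Proof of Theorem 1

**Step 1: A fixed prior.** In Algorithm 1, (A.3) gives $\cosh(\kappa)\,\mathbb E[\theta\gamma\gamma^\top]=\cos(\kappa W_w)$. Averaging also over $s$,
$$\cosh(\kappa)\,\mathbb E[s\theta\,zz^\top\mid h]=\begin{pmatrix}0&H_h\\H_h&0\end{pmatrix}.$$
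By Lemma 2 and linearity of the derivative, $\mathbb E[Z\mid h]=\tilde\mu(h)$.

When $h\sim P$, we have $\mathbb E[zz^\top]=\operatorname{diag}(C,C)$. Lemmas 2 and 3 then give $\mathbb EZ^2=O(q\log(2q))$. The $m$ copies of $Z$ are independent given $h$, so
$$\mathbb E|\bar Z-\tilde\mu(h)|\le\sqrt{\mathbb EZ^2/m}\le0.05\,\epsilon$$
for some $m=O(q\log(2q)/\epsilon^2)$ that does not depend on $P$. Clipping does not increase the error. The mean error under $P$ is thus at most $(3.93+0.05+0.02)\epsilon=4\epsilon$, with $mq+O(\epsilon^{-2})$ queries.

**Step 2: All models.** A deterministic batch auditor with this budget consists of a query set and a table of outputs in $[-1,1]$. The vectors $(|\hat\mu(h)-\mu(h)|)_h$ of these auditors form a compact set, and randomized batch auditors give its convex hull. By Step 1, for every $P$ some vector in the hull has $P$-average at most $4\epsilon$. By the minimax theorem, some vector in the hull has all coordinates at most $4\epsilon$. ∎

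## Appendix B. The Quadratic Separation: Proof of Theorem 2

### B.1 The Characteristic Function

The construction adapts replicated secret sharing (Ito et al., 1987). Let $k=d^3$, and let $J$ range over the subsets of $[k]$ of size $2d$. A *table* $v=(v_J)_J$ consists of one block $v_J\in\{-1,1\}^k$ for each $J$. Its sign vector $\sigma(v)\in\{-1,1\}^k$ is the entrywise product of all its blocks. For $i\in[k]$, its $i$-th *view* is
$$u_i(v)=\big(i,(v_J)_{J\not\ni i}\big).$$
Let $V$ be the set of tables and $U$ the set of views. The bipartite graph $\mathcal G$ joins each table to its $k$ views.

For $x\in\{-1,1\}^U$ and $y\in\{-1,1\}^V$, define
$$\phi_i(v)=\sigma_i(v)\,x(u_i(v)),\qquad \ell_v(x)=\frac1{\sqrt k}\sum_{i=1}^k\phi_i(v),\qquad B(x,y)=\mathbb E_v[y(v)\ell_v(x)],$$
where $v$ is uniform. Conditioning on all blocks except $v_J$ fixes the views $u_i(v)$ with $i\in J$ and leaves $\sigma(v)$ uniform. For every $x$, the $\phi_i$ are therefore $2d$-wise independent uniform signs. So the products $\phi_A=\prod_{i\in A}\phi_i$ with $|A|\le d$ are orthonormal, and $|B|\le1$ by Cauchy–Schwarz.

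Take one feature for each vertex of $\mathcal G$, so that $n=|U|+|V|$. Encode a set $S$ of features by the pair $(x_S,y_S)$ that equals $-1$ exactly on $S$, and put
$$c(S)=B(x_S,y_S).$$
Let $e_u,e_v$ denote standard basis vectors of $\mathbb F_2^n$. Since $\mathbb E_a[h(a+e_u)h(a+e_v)]=\sum_S\hat h(S)^2x_S(u)y_S(v)$, we obtain
$$\mu_c(h)=\mathbb E_aB(x^a,y^a),\qquad x^a(u)=h(a+e_u),\quad y^a(v)=h(a+e_v). \tag{B.1}$$

### B.2 The Active Auditor

**Step 1: The estimator.** Fix $x,y$. Draw a uniform $d$-subset $I\subseteq[k]$ and a uniform partial table $\bar v=(v_J)_{J\not\supseteq I}$. These determine the views $u_i$ for $i\in I$. In the first round, query $x$ at those $d$ views.

Next, independently for $t=1,\dots,d$, draw a uniform sign $s_t$ and a uniform completion $v^t$ of $\bar v$ subject to $\phi_i(v^t)=s_t$ for all $i\in I$. In the second round, query the values $y(v^t)$. Set
$$Z=d^{-1/2}\sum_{t=1}^ds_t\,y(v^t).$$
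Relative to a uniform completion, $v^t$ has density $\prod_{i\in I}(1+s_t\phi_i)$. Hence
$$\Gamma:=\mathbb E[s_t\,y(v^t)\mid I,\bar v]=\sum_{A\subseteq I,\ |A|\text{ odd}}\mathbb E_v[y\phi_A\mid\bar v].$$

**Step 2: Bias.** A fixed $j$-set lies in $I$ with probability $p_j\le d^{-2j}$, and $p_1=d^{-2}$. The singletons therefore contribute $d^{-2}\sqrt k\,B=d^{-1/2}B$ to $\mathbb E\Gamma$. By orthonormality, the other terms contribute, in absolute value, at most
$$\Big(\sum_{j=3}^d\binom kjp_j^2\Big)^{1/2}\le\Big(\sum_{j\ge3}\frac{d^{-j}}{j!}\Big)^{1/2}\le d^{-3/2}.$$
Since $\mathbb EZ=\sqrt d\,\mathbb E\Gamma$, we get $|\mathbb EZ-B(x,y)|\le1/d$.

**Step 3: Second moment.** For $A\subseteq I$, let $y_{I,A}=\mathbb E_v[y\prod_{i\in A}\sigma_i\mid\bar v]$. This equals $\mathbb E_v[y\phi_A\mid\bar v]$ up to sign.

Expand $y$ in the characters of $V$, which are indexed by families $T=(T_J)_J$ of subsets of $[k]$. Then $\mathbb E_{\bar v}\,y_{I,A}^2$ is the sum of $\hat y(T)^2$ over those $T$ with $T_J=A$ for every $J\supseteq I$. Any two $d$-sets lie in a common $J$. So each $T$ contributes to at most one set $A$, the same for all $I$, and it does so only if $I\supseteq A$. By Parseval's identity,
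$$\mathbb E_{I,\bar v}\sum_{A\subseteq I}\frac{y_{I,A}^2}{p_{|A|}}\le1.$$
Moreover, $\sum_{\emptyset\ne A\subseteq I}p_{|A|}\le(1+d^{-2})^d-1\le2/d$. Cauchy–Schwarz now gives $\mathbb E\Gamma^2\le2/d$, and hence $\mathbb EZ^2\le1+d\,\mathbb E\Gamma^2\le3$.

**Step 4: Conclusion.** Run the estimator on $(x^a,y^a)$ for $\lceil12/\epsilon^2\rceil$ independent uniform points $a$ in parallel. Average the results and clip. By (B.1), the error is at most $1/d+\epsilon/2\le\epsilon$. The number of queries is at most $26d/\epsilon^2$.

### B.3 A Batch Covers Few Edges

**Lemma 4.** *Two distinct tables have at most $2d$ common neighbours. Every nonempty subgraph of $\mathcal G$ with at most $d^4$ tables has a vertex of degree at most $8d$.*

*Proof.* If two tables differ in block $J$, their $i$-th views can agree only when $i\in J$. This proves the first claim.

For the second, suppose that all degrees exceed $8d$, and let $v$ be uniform on the tables of the subgraph. The conditional entropy $H(v\mid u_i(v))$ is the expected logarithm of the number of these tables that share the view $u_i(v)$. Hence
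$$\sum_iH(v\mid u_i(v))>8d\log(8d).$$
Now order the blocks and apply the chain rule, as in the proof of Shearer's inequality (Chung et al., 1986):
$$\sum_iH(v\mid u_i(v))\le\sum_i\sum_{J\ni i}H(v_J\mid v_{<J})=2d\,H(v)\le8d\log d.$$
This is a contradiction. ∎

Call $e_u+e_v$ an *edge vector* if $uv$ is an edge of $\mathcal G$. Call two points of $\mathbb F_2^n$ *linked* if their sum is an edge vector.

**Lemma 5.** *A set $X\subseteq\mathbb F_2^n$ of $m\le d^2$ points contains at most $32dm$ unordered linked pairs.*

*Proof.* Put $D=8d$ and $\beta=2D/\log_2D$. At most $d^4$ edges of $\mathcal G$ arise from linked pairs in $X$. By Lemma 4, repeatedly deleting a vertex of least degree orders the features so that each has at most $D$ later neighbours along these edges.

We show by induction that every nonempty $X'\subseteq X$ has at most $\beta|X'|\log_2|X'|$ linked pairs. This is clear for one point. Otherwise, split $X'$ according to the first feature $j$ that is not constant on it. Let $p\le1/2$ be the fraction of points in the smaller part. A linked pair that crosses the split has sum $e_j+e_{j'}$, where $j'$ is a later neighbour of $j$. We bound the number of such pairs in two ways.

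- Each point lies in at most $D$ of them, so there are at most $Dp|X'|$.
- The vectors $e_j+e_{j'}$ are linearly independent, so their Cayley graph is a disjoint union of hypercubes. Any $t$ vertices of a hypercube span at most $\frac t2\log_2t$ edges (Harper, 1964). So there are at most $|X'|\log_2d\le\sqrt D\,|X'|$.

Let $H_2$ be the binary entropy in bits. If $p\le D^{-1/2}$, then $\beta H_2(p)\ge\beta p\log_2(1/p)\ge Dp$. Otherwise, $\beta H_2(p)\ge\beta H_2(D^{-1/2})\ge\sqrt D$. In both cases at most $\beta|X'|H_2(p)$ linked pairs cross the split. Adding the inductive bounds for the two parts gives exactly $\beta|X'|\log_2|X'|$.

Finally, $m\le D^2$ gives $\beta m\log_2m\le4Dm=32dm$. ∎

### B.4 The Batch Lower Bound

**Step 1: A random spectrum.** Draw $x$ uniformly. Given $x$, draw the signs $y(v)$ independently with means $\frac12\sin\ell_v(x)$. For $z\in\mathbb F_2^n$ with support $A\cup T$, where $A\subseteq U$ and $T\subseteq V$, write $x_A=\prod_{u\in A}x(u)$ and define
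$$R(z)=\mathbb E\Big[x_A\prod_{v\in T}y(v)\Big]=2^{-|T|}\,\mathbb E\Big[x_A\prod_{v\in T}\sin\ell_v(x)\Big].$$
As $R$ is an average of characters, $(R(a+a'))_{a,a'}$ is a correlation matrix.

Writing $\sin\ell=\operatorname{Im}e^{\mathrm i\ell}$, we find on edge vectors that
$$R(e_{u_i(v)}+e_v)=\frac{\sigma_i(v)\,\vartheta}{\sqrt k},\qquad\vartheta=\tfrac12\sqrt k\,\sin(k^{-1/2})\cos^{k-1}(k^{-1/2}).$$
We have $\frac14\le\vartheta\le\frac12$. The lower bound uses $\sqrt k\sin(k^{-1/2})\ge1-\frac1{6k}$ and $\cos^{k-1}(k^{-1/2})\ge\frac{k+1}{2k}$.

**Step 2: All other correlations are small.** We claim that $|R(z)|\le d^{-2}$ if $z$ is neither zero nor an edge vector.

If $T=\emptyset$, then $R(z)=0$. If $T=\{v\}$, then $R(z)=0$ unless $A$ is a nonempty set of neighbours of $v$. In that case $|A|\ge2$, and the computation of Step 1 gives $|R(z)|\le k^{-|A|/2}\le1/k$.

Now let $t=|T|\ge2$. Call a view *private* to $v\in T$ if $v$ is its only neighbour in $T$. Let $A_v$ be the elements of $A$ private to $v$, and let $\ell'_v$ be the part of $\ell_v$ on non-private views. By Lemma 4, $\mathbb E(\ell'_v)^2\le2d(t-1)/k$.

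Condition on $x$ at all views that are private to no table. Up to sign, the expectation of $x_A\prod_{v\in T}\sin\ell_v$ then factors as $\prod_{v\in T}F_v$, where $F_v$ is the conditional mean of $x_{A_v}\sin\ell_v$. The exponential formula gives $|F_v|\le k^{-1/2}$ if $A_v\ne\emptyset$, and $|F_v|\le|\sin\ell'_v|$ otherwise. In both cases $|F_v|\le1$ and $\mathbb EF_v^2\le2d(t-1)/k$. Keeping two factors and applying Cauchy–Schwarz,
$$|R(z)|\le2^{-t}\cdot\frac{2d(t-1)}k\le d^{-2}.$$

**Step 3: Two priors.** Let $h=\operatorname{sgn}(g)$ for a centred Gaussian vector $g$ indexed by $\mathbb F_2^n$. Under $P_0$ its covariance is the identity, and under $P_1$ it is $R(a+a')$. By (B.1) and (2.1),
$$\mathbb E_0\mu_c=0,\qquad\mathbb E_1\mu_c=\frac{2\sqrt k}\pi\arcsin\frac\vartheta{\sqrt k}\ge\frac1{2\pi}>0.159.$$

**Step 4: Indistinguishability.** Fix a set of $m\le d^2/10^4$ queries. Under $P_1$, the covariance of $g$ on this set is $I+\Delta$. By Lemma 5 and Steps 1–2,
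$$\|\Delta\|_F^2\le\frac{64dm}{4d^3}+\frac{m^2}{d^4}\le\frac{17m}{d^2}<0.042^2.$$
If $\lambda_i$ are the eigenvalues of $\Delta$, then
$$\mathrm{KL}\big(\mathcal N(0,I+\Delta)\,\|\,\mathcal N(0,I)\big)=\tfrac12\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\le\tfrac12\|\Delta\|_F^2.$$
By Pinsker's inequality, the means of any output in $[-1,1]$ under the two priors differ by at most $0.042$. This remains true after averaging over the auditor's coins. An auditor with error $1/20$ would need a difference of at least $0.159-0.1=0.059$, which is a contradiction. ∎

## Appendix C. Exponential Separations: Proofs of Theorems 3 and 4

Both lower bounds use the following observation. Fix $m$ queries with first components in $\mathbb F_2^r$, and draw $s$ uniformly from $\mathbb F_2^r\setminus\{0\}$. Then
$$\mathbb P(\text{two of the first components differ by }s)\le\binom m2\frac1{2^r-1}\le\frac{m^2}{2^r}. \tag{C.1}$$

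### C.1 Proof of Theorem 3

**Step 1: The active auditor.** Write $\mu=\sum_S\hat h(0,S)B_S$, where
$$B_S=\sum_R(-1)^{R\cdot S}\hat h(R,S)^2=\mathbb E_{a,u,u'}\big[h(a,u)h(a+S,u')(-1)^{S\cdot(u+u')}\big].$$
Parseval's identity gives $\sum_S|B_S|\le1$, so $|\mu|\le1$.

By Hoeffding's inequality and a union bound, $O_\epsilon(r)$ uniform queries give estimates $t_S\in[-1,1]$ within $\epsilon/8$ of $\hat h(0,S)$ for all $S$, except with probability $\epsilon/8$. Let $\mathcal L=\{S:|t_S|\ge\epsilon/4\}$. When the estimates are accurate,
$$|\mathcal L|\le64/\epsilon^2,\qquad\Big|\mu-\sum_{S\in\mathcal L}t_SB_S\Big|\le\frac{3\epsilon}8.$$
If the list is longer, output $0$. Otherwise, use $O_\epsilon(1)$ further queries to estimate all $B_S$ with $S\in\mathcal L$ within $\epsilon^3/512$, except with probability $\epsilon/8$. The clipped plug-in estimate has error at most $\epsilon/2+2\cdot\epsilon/4=\epsilon$.

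**Step 2: The batch lower bound.** Take $h(a,u)=g(a)(-1)^{s\cdot u}$ with $s$ as in (C.1). Then
$$\mu(h)=\mathbb E_a[g(a)]\cdot\mathbb E_a[g(a)g(a+s)].$$
Draw $g$ independently on the $2^{r-1}$ pairs $\{a,a+s\}$, according to one of two priors.

- Under $P_1$, a pair is $(1,1)$ or $(-1,-1)$ with probabilities $\frac34,\frac14$. Then $\mathbb E_1\mu=\frac12$.
- Under $P_0$, a pair is $(1,1)$, $(1,-1)$ or $(-1,1)$ with probabilities $\frac12,\frac14,\frac14$. Then $\mathbb E_0\mu=2^{-r}$.

The one-point marginals agree. So, outside the event in (C.1), the answers have the same law under both priors. Error $1/5$ therefore requires $\frac12-2^{-r}\le\frac25+2m^22^{-r}$, that is, $2m^2+1\ge2^r/10$. ∎

### C.2 Proof of Theorem 4

**Step 1: The property.** The inputs are pairs $(a,z)$, with $a\in\mathbb F_2^r$ and $z=(z_s)_{s\in\mathbb F_2^r}$ a vector of $2^r$ signs. Put $\lambda(a,s)=\mathbb E_z[h(a,z)z_s]$, and define
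$$\mu_c(h)=\sum_{R,s}(-1)^{R\cdot s}\hat h(R,\{s\})^2=\mathbb E_a\sum_s\lambda(a,s)\lambda(a+s,s).$$

**Step 2: The batch lower bound.** Draw $s$ as in (C.1) and a uniform sign $b$. Draw a sign function $g$ uniformly subject to $g(a+s)=b\,g(a)$ for all $a$. The model $h(a,z)=g(a)z_s$ has $\mu_c(h)=b$. Outside the event in (C.1), the answers are independent of $b$ and the mean error is $1$. Hence the error is at least $1-m^2/2^r$, which gives the stated bound.

**Step 3: Small coefficients.** For $\tau\in(0,1/2)$, let $\omega$ be $0$ on $[-\tau,\tau]$, $1$ outside $[-2\tau,2\tau]$, and linear in between. Define
$$f(t,t')=tt'\,\omega(t)(2-\omega(t')),\qquad\bar\lambda=\lambda\,(1-\omega(\lambda)).$$
The symmetry $a\leftrightarrow a+s$ gives
$$\mu_c(h)=\mathbb E_a\sum_s\bar\lambda(a,s)\bar\lambda(a+s,s)+\mathbb E_a\sum_sf\big(\lambda(a,s),\lambda(a+s,s)\big). \tag{C.2}$$
We bound the first term by the $2/\pi$ argument of Khot et al. (2007). It uses the Berry–Esseen estimate (O'Donnell, 2014, Chapter 5) that, for an absolute constant $C_0$ and every real vector $t$,
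$$\mathbb E_z|\langle t,z\rangle|\le\sqrt{2/\pi}\,\|t\|_2+C_0\|t\|_\infty.$$
Fix $a$ and take $t_s=\bar\lambda(a,s)$, so that $\|t\|_\infty\le2\tau$. Then
$$\|t\|_2^2\le\sum_st_s\lambda(a,s)=\mathbb E_z[h(a,z)\langle t,z\rangle]\le\tfrac12\big(\tfrac2\pi+\|t\|_2^2\big)+2C_0\tau.$$
So $\|t\|_2^2\le2/\pi+4C_0\tau$. By Cauchy–Schwarz, the same bound holds for the absolute value of the first term of (C.2). Choose $\tau$ with $4C_0\tau\le\eta/2$.

**Step 4: Large coefficients.** It remains to estimate the second term of (C.2) with error $\eta/2$. Fix $\delta\in(0,\tau/2]$ and draw $a$ uniformly. With $O_\delta(r)$ uniform queries to $h(a,\cdot)$, estimate all $\lambda(a,s)$ within $\delta$, except with probability $\delta$. When this succeeds, Bessel's inequality shows that at most $4/\tau^2$ indices $s$ have a true or estimated value above $\tau$ in magnitude.

If more than $4/\tau^2$ estimates exceed $\tau$ in magnitude, use the value $0$ for this $a$. Otherwise, for each $s$ whose estimate does, estimate $\lambda(a+s,s)$ within $\delta$. This takes $O_{\tau,\delta}(1)$ queries, with total failure probability at most $\delta$.

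The function $f$ is $O(1/\tau)$-Lipschitz on $[-1,1]^2$ and vanishes for $|t|\le\tau$. Both the true inner sum and its plug-in estimate are bounded by $8/\tau^2$. The plug-in estimate therefore has mean absolute error $O(\delta/\tau^3)$. Choose $\delta$ to make this at most $\eta/4$, and average over $O_\eta(1)$ independent values of $a$, so that the sampling error is also at most $\eta/4$. After clipping, the total error is at most $2/\pi+\eta$, with $O_\eta(r)$ queries. ∎
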